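\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,cite}
\newcommand{\QED}{\nobreak\hfill\hbox{$\square$}}
\newcommand{\stmt}[1]{\par\vspace{.1in}\noindent\textbf{#1:}}
\newcommand{\pf}{\par\vspace{.05in}\noindent Proof: }
\newcommand{\E}{\mathbb{E}}
\newcommand{\RF}{\mathrm{RF}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cM}{\mathcal{M}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Combinability Testing: nearly optimal sequence lengths for
binning genes under the GTR model with bounded divergence}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Short loci give inaccurate gene trees, and statistical binning tries to repair
them by pooling loci that appear to share a tree. The approach seems circular:
loci too short to reveal their trees may also be too short to reveal whether
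those trees agree. We determine, up to logarithmic factors, how long loci must
be for this decision. In our setting each gene has its own unknown GTR matrix
and branch lengths, on a binary tree with $n$ leaves, internal branches of
length at least $f$, and leaf-to-leaf distances bounded by a constant. In the
worst case, estimating such a tree takes at least order $1/f^2$ sites. We prove
that distinguishing equal topologies from topologies that differ in at least
$r\le n/3$ branches takes
\[
\frac1f+\frac1{f^2}\min\Bigl\{1,\frac{\sqrt n}{r}\Bigr\}
\]
sites, up to powers of $\log(n/f)$, and we give a polynomial-time test that
attains this bound. For trees that differ in a constant fraction of their
branches, the saving over estimation is roughly a factor $\min\{\sqrt n,1/f\}$.
The test uses a new reconstruction theorem: roughly $1/f$ sites determine the
tree up to polytomies of degree $O(\log(1/f))$. As a consequence, when enough
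genes share a topology, pooling them provably recovers their tree at lengths
where no gene-by-gene method can. The recovery is approximate in general, and
exact when distinct gene trees are far apart.

\section*{Introduction}

Different loci in a genome can have different evolutionary histories, and so
phylogenomic analyses often start by estimating one tree per locus. Many loci
are too short for this to work well. A branch of length $f$ can require order
$1/f^2$ sites to resolve \cite{SS}, and rapid radiations contain many short
branches.

Mirarab {\em et al.} \cite{Mirarab} proposed statistical binning as a remedy.
Each pair of genes is tested for ``combinability'', genes that pass are grouped
into bins, and a tree is computed from each bin. Bayzid {\em et al.}
\cite{Bayzid} proved that a weighted version is statistically consistent when
both the number and the length of the loci grow. They also pointed out that
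this theory shows no advantage over an unbinned analysis, since in that limit
every gene tree is already estimated correctly. Later work has been largely
critical. Simulations found that bins of short loci often mix different gene
trees \cite{LiuEdwards,Adams}, and Roch, Nute and Warnow \cite{RNW} proved that
the pipeline can be inconsistent when loci have bounded length.

Behind this debate is a question that does not depend on any particular
heuristic: can one tell that two genes share a tree before one can estimate
that tree? If not, binning by pairwise tests works only when it is not needed.
Tests of combinability have a long history \cite{Bull,Farris,HB}, but we know
of no sequence length guarantee for them that improves on reconstructing both
trees. We study the question under the General Time Reversible (GTR) model. As
in \cite{Bayzid}, genes need not share any numeric parameters.

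\stmt{Definition 1} Fix constants $g>0$ and $0<\pi_0\le1/4$. A {\bf gene model}
in $\cM(n,f)$ consists of an unrooted binary tree $T$ on $n$ given taxa, branch
lengths in expected substitutions per site, and a GTR matrix $Q$. Every internal
branch has length at least $f$, every leaf-to-leaf path has length at most $g$,
and every stationary frequency is at least $\pi_0$. The $k$ sites of a gene are
independent draws from the stationary process on its model, and different genes
are independent given their models.
\vspace{.1in}

The class is empty unless $f=O(1/\log n)$. We assume throughout that $n\ge9$
and $f\le c_0/\log n$, where $c_0\le1$ is a small constant depending on $g$.
Methods are given $f$, $g$ and $\pi_0$, but not the gene models. We write
$\RF(T,T')$ for the number of branches of $T$ that are missing from $T'$, where
a branch is identified with the split of the taxa that it induces.

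\stmt{Definition 2} An {\bf $r$-combinability test} receives the alignments of
two genes with arbitrary models in $\cM(n,f)$, whose topologies are $T$ and
$T'$. It must accept with probability at least $0.9$ if $T=T'$, and reject with
probability at least $0.9$ if $\RF(T,T')\ge r$. We let $k^*(n,f,r)$ be the
smallest number of sites per gene for which such a test exists.
\vspace{.1in}

For gene models in $\cM(n,f)$, this paper makes the following contributions.
\begin{itemize}
\item We determine $k^*(n,f,r)$ up to logarithmic factors for all
$1\le r\le n/3$, with a polynomial-time test (Theorems 2 and 4).
\item We show that roughly $1/f$ sites suffice to compute a tree with no false
branches whose polytomies have degree $O(\log(1/f))$ (Theorem 1).
\item We prove that when enough genes share a topology, pooling based on our
test needs polynomially fewer sites per gene than any gene-by-gene analysis
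needs in the worst case (Theorems 3 and 5).
\end{itemize}

The closest earlier results concern tests against a known alternative or a
known reference. Steel, Sz\'ekely and Mossel \cite{SSM} compared testing one
given tree with reconstructing it, as the number of taxa grows. Roch and Sly
\cite{RS} combined many local comparisons to distinguish two specified model
trees. For fully observed Ising models on trees, Gangrade, Nazer and Saligrama
\cite{GNS} showed that testing against a known model becomes easier than
learning once more than about $\sqrt n$ edges change. In our problem both trees
are unknown, their internal vertices are hidden, and two genes with the same
topology may have very different site pattern distributions.

\subsection*{The combinability test}

\paragraph{Computing a coarse tree for each gene.}
We first recover the long branches from pairwise distances. To split a large
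polytomy, we look for the rare sites at which two groups of $O(\log(1/f))$ taxa
behave as if a substitution had occurred between them. These sites order the
remaining taxa along a path, and a gap in the order certifies a branch. If the
coarse trees of the two genes conflict, the test rejects.

\paragraph{Adding up weak conflicts.}
Otherwise we examine quartets around the remaining polytomies. Each resolution
of a quartet receives a score whose mean is positive if the resolution is true
and exactly zero if it is false. We multiply the scores that the two genes give
to different resolutions, and add the products over all the quartets. The test
rejects if the total is large. A single score may be almost pure noise, but
signal accumulates like $r$ and noise only like $\sqrt n$.

\paragraph{Pooling genes.}
The pool of a gene consists of itself and the genes found combinable with it.
We resolve the polytomies of its coarse tree by adding the quartet scores over
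its pool. When distinct gene trees are far apart, the pools partition the genes
and are bins in the sense of \cite{Mirarab,Bayzid}.

\section*{Results and Discussion}

All results are for gene models in $\cM(n,f)$. Formal statements and proofs are
in Materials and Methods.

\subsection*{The number of sites needed to test combinability}

For $1\le r\le n/3$, Theorems 2 and 4 give
\begin{equation}\label{eq:main}
\frac{cK}{\log^2n}\;\le\;k^*(n,f,r)\;\le\;CK\log^9(n/f),
\qquad
K=\frac1f+\frac1{f^2}\min\Bigl\{1,\frac{\sqrt n}{r}\Bigr\},
\end{equation}
where $c$ and $C$ depend only on $g$ and $\pi_0$. By comparison, order
$f^{-2}\log n$ sites suffice to estimate one gene tree \cite{ESSW}, and with
$c/f^2$ sites every method misses, on some model, a quarter of the internal
branches on average (Theorem 5).

Ignoring logarithms, there are three regimes. For $r\le\sqrt n$, testing is as
hard as estimating both trees, so the objection of circularity is correct. For
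$\sqrt n\le r\le\sqrt n/f$, testing is easier by the factor $r/\sqrt n$. For
larger $r$ the requirement stays at $1/f$, which is the length at which a
branch of length $f$ begins to carry substitutions. For example, if
$f=n^{-1/2}$ and $r=n/3$, then testing takes about $\sqrt n$ sites and
estimation takes about $n$.

The lower bound already holds under the Jukes--Cantor model with known branch
lengths. Hence unknown, gene-specific parameters cost only logarithmic factors.

\subsection*{Coarse trees from short sequences}

Earlier methods that contract short branches \cite{DMR,GMS} guarantee the
recovery of branches longer than about $k^{-1/2}$. If all internal branches have
length $f$ and $k\ll1/f^2$, that guarantee is met by the star tree. Theorem 1
shows that $O(f^{-1}\log^6(n/f))$ sites leave only polytomies of degree
$O(\log(1/f))$, for every tree shape. In this class, therefore, the $1/f^2$
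barrier applies only to the resolution of small polytomies.

\subsection*{A provable benefit of binning}

Consider $p$ genes, and let $b\le\min\{\sqrt n/3,1/f\}$. Theorem 3 uses
$1/(bf^2)$ sites per gene, up to powers of $\log(np/f)$. Every gene whose
topology is shared by at least $b$ genes then receives a tree with at most
$b^{3/2}\sqrt n$ missing branches, whatever the other topologies are. This is a
vanishing fraction of the branches when $b=o(n^{1/3})$. If distinct topologies
differ in at least $b\sqrt n$ branches, then the bins are exactly right and so
are the trees of these genes. By Theorem 5, order $1/(bf^2)$ sites per gene are
needed even when a correct bin of $b$ genes is supplied in advance.

Theorem 5 also explains why the test adds up weak evidence. A test that waits
for a conflict between reliably inferred branches needs at least order
$1/(f^2\log n)$ sites. That statement concerns methods that rarely report any
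false branch. It does not cover a fixed bootstrap threshold such as $50\%$,
which may admit false branches.

\section*{Conclusions}

Under GTR models with bounded divergence, whether two genes share a tree can be
decided well before their trees can be estimated, provided that the alternative
is a difference of many more than $\sqrt n$ branches.
Equation~\eqref{eq:main} gives the size of this gap up to logarithmic factors,
and Theorem 3 turns it into a theoretical advantage for binning, which
\cite{Bayzid} noted was missing.

The results have limits. They concern a new test and a new pooled estimator,
not the bootstrap and maximum likelihood steps of \cite{Mirarab,Bayzid}. The
constants and the powers of the logarithms are large, so the bounds do not
predict performance on current datasets. We do not treat rate variation across
sites, or internal branches shorter than $f$. Finally, Theorem 3 needs
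topologies that are repeated exactly, which becomes unlikely when there are many
taxa and much incomplete lineage sorting. It is not a consistency theorem for
the multi-species coalescent at a fixed locus length. Extending the test to
accept trees that are merely close is a natural next problem.

\section*{Materials and Methods}
\subsection*{Proofs}

The letters $c,C$ and the notation $O(\cdot)$ stand for constants that depend
only on $g$ and $\pi_0$. The constant in a hypothesis on $k$ is always chosen
last. We let $L$ be any number with $L\ge\log(n/f)$, and ``with high
probability'' means with probability at least $1-e^{-3L}$. Running times are
polynomial in the input size, with a degree that may depend on $g$ and $\pi_0$.

The {\em span} of a set $Y$ of leaves is the smallest subtree containing $Y$.
Suppressing its vertices of degree two gives $T|Y$. A {\em contraction} $S$ of
$T$ is obtained by contracting internal branches, and its internal vertices are
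called {\em nodes}. The components of $S-x$ are the {\em arms} at the node $x$,
and a set of {\em representatives} for $x$ has one leaf from each arm. We use
the following fact repeatedly.
\begin{quote}
$(*)$ If $Y$ is a set of representatives for $x$, then the internal branches of
$T|Y$ are exactly the branches of $T$ contracted into $x$. Their splits in $T$
are obtained by replacing each representative by its arm.
\end{quote}

In the proofs of Theorems 1--3 we rescale each gene so that $\tr Q=-1$. This
multiplies lengths by a factor in $[1,1/\pi_0]$. In the resulting path metric
$d$, internal branches still have length at least $f$, and the diameter is at
most $G=g/\pi_0$. Each site changes at rate at most $1$, and
$\det e^{tQ}=e^{-t}$. For a quartet $q$, let $\ell_q$ be the length of the
internal branch of $T|q$. The sites of each gene are divided into three parts of
nearly equal size.

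\subsubsection*{The coarse tree}

Group the sites of the first two parts into blocks of four. For a block and a
point $u$ of the tree, the {\em spin} $s_u\in\{0,\pm1\}$ is the determinant of
the matrix whose rows are the indicator vectors of the four nucleotides at $u$.
It is nonzero exactly when they are all different, so
$\kappa:=\E s_u^2=24\prod_i\pi_i\ge c$. The rows evolve independently and the
determinant is multilinear. Hence
\begin{equation}\label{eq:spin}
\E[s_{u'}\mid\text{the block at }u]=e^{-d(u,u')}s_u .
\end{equation}
This is a form of the log-det identity \cite{Steel}. The first lemma is standard
\cite{Buneman,BG}, and we include its proof for completeness.

\stmt{Lemma 1} Let $k\ge CL$ and $\delta=C_0\sqrt{L/k}$, with $C_0$ a large
constant. The first part of the sites gives estimates $\hat d$ such that, with
high probability, $|\hat d-d|\le\delta$ for all pairs of leaves. When this
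holds, one can compute in polynomial time a contraction $S_0$ of $T$ whose
contracted branches have length at most $4\delta$, and estimates $\hat\ell_q$
with $|\hat\ell_q-\ell_q|\le2\delta$ for all quartets.

\pf By \eqref{eq:spin}, $\E s_as_{a'}=\kappa e^{-d(a,a')}\ge c$. Estimate these
means and $\kappa$ by averages over blocks, take logarithms, and apply
Hoeffding's inequality. For a resolution $12|34$ of $q$, consider
\[
\tfrac12\bigl[\min\{\hat d_{13}+\hat d_{24},\,\hat d_{14}+\hat d_{23}\}
-\hat d_{12}-\hat d_{34}\bigr].
\]
This is within $2\delta$ of $\ell_q$ if the resolution is true, and of $-\ell_q$
otherwise. Let $\hat\ell_q$ be the largest of the three values. Let $S_0$
consist of the splits all of whose quartets have value greater than $2\delta$.
These are splits of $T$, and they include every branch longer than $4\delta$.
They can be listed by inserting taxa one at a time, because their defining
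property is preserved under restriction and only $O(n)$ splits have it at each
stage. \QED
\vspace{.1in}

Condition on the first part of the sites, and assume that the conclusion of
Lemma 1 holds. With $C_1$ a large constant, put
\[
m=\lceil C_1\log(1/f)\rceil,\qquad \varepsilon=\frac1{20m},\qquad
\rho=4\delta(3m+\log_2n).
\]
Let $S$ be a contraction of $T$ that refines $S_0$. Let $x$ be a node of degree
at least $3m$, and let $Y$ be a set of representatives for $x$. By $(*)$, the
internal branches of $T|Y$ have lengths in $[f,4\delta]$.

Choose three leaves $o_1,o_2,o_3\in Y$, and let $v$ be their median. For
$a\in Y$ let $\bar a$ be its neighbor in $T|Y$, and call
$d(v,\bar a)=d(a,v)-d(a,\bar a)$ the {\em height} of $a$. We have
\begin{align*}
d(a,v)&=\max_{i<j}\tfrac12[d(a,o_i)+d(a,o_j)-d(o_i,o_j)],\\
d(a,\bar a)&=\min_{a'\ne a''\in Y\setminus\{a\}}
\tfrac12[d(a,a')+d(a,a'')-d(a',a'')].
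\end{align*}
Substituting $\hat d$ gives an estimate $\hat d(a,v)$ with error at most
$3\delta/2$, and an estimate of the height with error at most $3\delta$. Call a
leaf {\em low} if its estimated height is at most $2\rho$. Its true height is
then at most $3\rho$.

A {\em probe} is a pair $(U,V)$ of disjoint sets of $m$ low leaves each. A
branch $e$ of $T|Y$ is {\em separating} if one of its sides, denoted $A_e$,
contains more than half of $U$, and the other side contains more than half of
$V$. The probe is {\em exact} if some branch has all of $U$ on one side and all
of $V$ on the other. Any two sets $A_e$ intersect, and so do their complements.
Since the splits are compatible, these sets are nested. A branch lying between
two separating branches is also separating, so the separating branches form a
path of internal branches.

The next lemma reads ancestral states from votes of leaves, an idea used in
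tree reconstruction by Mossel \cite{Mossel}. Here the votes select the rare
blocks that have a substitution on the separating path.

\stmt{Lemma 2} Let $k\ge CL^6/f$. There is a polynomial-time rule, based on the
second part of the sites, that either discards a probe or keeps it and outputs
numbers $\hat h(a)$, $a\in Y$. With high probability the following hold for all
choices of $S,x,Y,o_1,o_2,o_3$ and all probes.
\begin{itemize}
\item Every exact probe is kept.
\item For every kept probe there is a probability distribution $(\omega_e)$ on
its separating branches such that $|\hat h(a)-h(a)|\le\varepsilon$ for all
$a\in Y$, where $h(a)=\sum_{e:\,a\in A_e}\omega_e$.
\end{itemize}

\pf Put $W=U\cup V$, $\beta=e^{-G-1}/2$, and
$\xi_a=\beta e^{\hat d(a,v)}s_a$, so that $|\xi_a|\le1/2$. For
$y\in[-1/2,1/2]^W$, take independent signs $B_a=\pm1$ with means $y_a$, and
define
\[
\Phi(y)=\Pr\Bigl(\sum_{a\in U}B_a>\tfrac34\beta m
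\ \text{ and }\ \sum_{a\in V}B_a<\tfrac14\beta m\Bigr).
\]
This function is multilinear and can be evaluated in polynomial time. Changing
one coordinate by $t$ multiplies it by $1+O(|t|)$, and never by more than $3$.
Let $\xi=(\xi_a)_{a\in W}$. Let $\xi^a$ be $\xi$ with coordinate $a$ replaced by
$\beta$ if $a\in W$, and let $\xi^a=\xi$ otherwise. Define
\[
H_0=\E\Phi(\xi),\qquad H(a)=\beta^{-1}\E[\xi_a\Phi(\xi^a)],
\]
and let $\hat H_0$ and $\hat H(a)$ be the corresponding averages over blocks.

{\em Conditional means.} The {\em core} is the union of the paths from $v$ to
$\bar a$ for $a\in W$. Its total length is $\Lambda\le6m\rho=O(L^2\delta)$.
Condition on the entire history of one block on the core. For $a\in Y$, let
$\sigma_a$ be the spin at the point of the core nearest to $a$. That point is
within $3\rho$ of $v$, so by \eqref{eq:spin} the conditional mean of $\xi_a$ is
$y_a=\beta(1+O(\rho))\sigma_a$. Each leaf of $W$ is joined to the core by its
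own pendant branch of $T|Y$. Hence the spins of $W\cup\{a\}$ are conditionally
independent. The conditional means of $\Phi(\xi)$ and of
$\beta^{-1}\xi_a\Phi(\xi^a)$ are therefore
\begin{equation}\label{eq:cond}
\Phi(y)\qquad\text{and}\qquad(1+O(\rho))\,\sigma_a\Phi(y^a).
\end{equation}

Call a history {\em good at $e$} if it has exactly one substitution, this
substitution is on the separating branch $e$, and the spin is $1$ on the side of
$A_e$ and $0$ on the other side. For such a history the second expression in
\eqref{eq:cond} equals $(1+O(\rho))\Phi(y)$ if $a\in A_e$, and $0$ otherwise.

Histories with two or more substitutions have probability $O(\Lambda^2)$.
Consider a history with at most one substitution that is not good. Suppose that
more than half of $U$ has $\sigma_a=1$. One substitution turns a nonzero spin
into $0$, so all spins on the core are $0$ or $1$. As the history is not good,
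at least half of $V$ has $\sigma_a=1$. It follows that in every case either
$\sum_Uy_a\le\frac58\beta m$ or $\sum_Vy_a\ge\frac38\beta m$, even after one
coordinate is replaced by $\beta$. Hoeffding's inequality then bounds $\Phi(y)$
and $\Phi(y^a)$ by $e^{-\beta^2m/128}$.

Let $w_e=\E[\Phi(y);\text{ good at }e]$, $w=\sum_ew_e$, and
$\eta=\Lambda^2+e^{-\beta^2m/128}$. We have shown that
\begin{equation}\label{eq:H}
H_0=w+O(\eta),\qquad
H(a)=(1+O(\rho))\sum_{e:\,a\in A_e}w_e+O(\eta).
\end{equation}

{\em Exact probes.} Let $e$ separate all of $U$ from all of $V$. By
reversibility we may start the process at the end of $e$ on the side of $U$. The
spin there is $1$ with probability $\kappa/2$, and the block then changes at
total rate $-\tr Q=1$. So the history is good at $e$ with probability at least
$(\kappa/2)fe^{-4\Lambda}$. On that event $\Phi(y)\ge1/2$, again by Hoeffding's
inequality. Thus $w\ge c_1f$, where $c_1$ depends only on $\pi_0$.

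{\em Sampling error.} The terms being averaged are bounded by $C$. Their second
moments are at most $CH_0$, because $\Phi(\xi^a)\le3\Phi(\xi)$. They depend only
on $(o_1,o_2,o_3,U,V,a)$, for which there are at most
$n^{2m+4}=e^{O(L^2)}$ choices. By Bernstein's inequality, with high probability
every one of the averages is within
\[
C\bigl(\sqrt{H_0L^2/k}+L^2/k\bigr)
\]
of its mean.

Keep a probe if $\hat H_0\ge c_1f/2$, and put $\hat h(a)=\hat H(a)/\hat H_0$.
We have $\Lambda^2=O(L^5/k)$ and $m=O(L)$. By choosing first $C_1$ and then the
constant in $k\ge CL^6/f$, we can make
\[
\rho+\eta/f+\sqrt{L^2/(kf)}
\]
an arbitrarily small constant multiple of $1/m$. Then every exact probe is kept,
and every kept probe has $w\ge c_1f/4$. By \eqref{eq:H}, a kept probe satisfies
$|\hat h-h|\le\varepsilon$ with $\omega_e=w_e/w$. \QED

\stmt{Theorem 1} Suppose a gene with a model in $\cM(n,f)$ has $k\ge CL^6/f$
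sites. There is a polynomial-time method that, with probability at least
$1-2e^{-3L}$, returns a contraction of $T$ whose degrees are less than
$D:=3m=O(\log(1/f))$ and whose contracted branches have length at most
$4\delta$.

\pf Assume the conclusions of Lemmas 1 and 2, and start from $S_0$. By $(*)$, it
is enough to find a nontrivial split of $T|Y$ whenever a node has degree at
least $3m$. This is needed fewer than $n$ times. We use the fact that a rooted
binary tree with at most $n$ leaves has a leaf within $\log_2n$ branches of its
root.

{\em The first probe.} Take a connected set of $3m-2$ internal vertices of $T|Y$
that contains $v$. It has $3m$ outgoing branches, and each leads to a leaf of
height at most $4\delta(3m-3+\log_2n)$. Hence the $3m$ leaves of smallest
estimated height have true height at most $\rho$, and they are low. Some branch
has at least $m$ of them on each side, so some probe made from these leaves is
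exact. We try all such probes, of which there are at most $3^{3m}=f^{-O(1)}$,
and take any one that is kept. Its separating path lies within distance $\rho$
of $v$.

{\em A gap gives a split.} Consider a kept probe whose separating path lies
within distance $\rho$ of $v$. Deleting the branches of the path divides $Y$
into {\em layers}, which are ordered along the path. The function $h$ is constant
on each layer and decreases weakly from $1$ on the first layer to $0$ on the
last. Sort the values $\hat h(a)$, $a\in Y$. Suppose two consecutive values
differ by more than $2\varepsilon$. Then every leaf above this gap has a larger
value of $h$ than every leaf below it. So the leaves above the gap form one of
the sets $A_e$, and we have found a nontrivial split.

{\em Without a gap, the path can be shortened.} Every layer contains a leaf of
height at most $\rho+4\delta\log_2n$, and such a leaf is low. So every value of
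$\hat h$ is within $2\varepsilon$ of its value at some low leaf. If there is no
gap larger than $2\varepsilon$, the values at low leaves therefore have no gap
larger than $6\varepsilon$. They include a value at least $1-\varepsilon$ and a
value at most $\varepsilon$.

Since $16m\varepsilon=0.8$, we can greedily choose low leaves
$a_1,\dots,a_{2m}$ whose values decrease by more than $2\varepsilon$, and at
most $8\varepsilon$, at each step. They lie in distinct layers, in order. The
first $m$ and the last $m$ thus form an exact probe, which is kept.

A separating branch of the new probe has at least two of the $a_i$ on each side.
A branch off the old path has one side inside a single layer, and so does the
first branch of the old path. None of these branches can be separating. The new
separating path is therefore a proper subpath of the old one, and a gap appears
after fewer than $n$ repetitions. \QED

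\subsubsection*{Scores that vanish on both wrong quartet trees}

Let $P$ be a $4\times4\times4\times4$ array indexed by the nucleotides at taxa
$1,2,3,4$. Let $P_{yz}$ be the $4\times4$ matrix $P(\cdot,\cdot,y,z)$, and let a
subscript $+$ denote summation. Let $F=P_{++}$ and $F'$ be the marginals for
taxa $(1,2)$ and $(3,4)$. Define
\[
Z_{12|34}(P)=(\det F)^2\det F'\,\sum_{y,z}(F'^{-1})_{zy}\,
\tr\bigl(P_{yz}F^{-1}-P_{y+}F^{-1}P_{+z}F^{-1}\bigr).
\]
By Cramer's rule this is a homogeneous polynomial of degree $11$. It is built
from matrix relations of the kind found by Allman and Rhodes \cite{AR}, and is
related in spirit to the Markov invariants of \cite{Sumner}. For each resolution
$\tau$ of each quartet we fix an ordering of the taxa and define $Z_\tau$ in
this way.

\stmt{Lemma 3} If $P$ comes from a Markov model on a quartet tree other than
$\tau$, with arbitrary root distribution and transition matrices, then
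$Z_\tau(P)=0$. If $P$ is the marginal on $q$ of a model in $\cM(n,f)$ with
$T|q=\tau$, then $c\ell_q\le Z_\tau(P)\le C\ell_q$.

\pf Take $\tau=12|34$. Let $M_1,\dots,M_4$ be the pendant transition matrices,
and let $J$ be the joint distribution of the two internal vertices. For the
first claim we may assume by continuity that all matrices that we invert are
nonsingular. Put $\Delta_y=\diag M_3(\cdot,y)$ and
$\Delta'_z=\diag M_4(\cdot,z)$. Each of these families sums to the identity. On
the tree $13|24$,
\[
P_{yz}=M_1^{\top}\Delta_yJ\Delta'_zM_2=P_{y+}F^{-1}P_{+z}.
\]
On the tree $14|23$, in the same way, $P_{yz}=P_{+z}F^{-1}P_{y+}$. In both cases
every trace in the definition of $Z_\tau$ is zero.

On the tree $12|34$, let $i$ denote the state at the vertex adjacent to taxa 1
and 2. Let $M=e^{\ell_qQ}$, with rows $M_{i\cdot}$. Then
$P_{yz}F^{-1}=M_1^\top\diag_i(\Pr(y,z\mid i))(M_1^\top)^{-1}$. The trace in the
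definition of $Z_\tau$ is therefore
\[
\sum_i\bigl[\Pr(y,z\mid i)-\Pr(y\mid i)\Pr(z\mid i)\bigr]
=\Bigl(M_3^\top\sum_i\bigl[\diag M_{i\cdot}-M_{i\cdot}^\top M_{i\cdot}\bigr]
M_4\Bigr)_{yz}.
\]
Since $F'=M_3^\top\diag(\pi)M_4$, we obtain
\[
Z_\tau(P)=(\det F)^2\det F'\sum_{i,j}\frac{M_{ij}(1-M_{ij})}{\pi_j}.
\]
Both determinants lie in $[\pi_0^4e^{-G},1]$. For the upper bound, use
$\sum_jM_{ij}(1-M_{ij})\le2(1-M_{ii})\le2\ell_q$. For the lower bound, keep the
terms with $i=j$. We have $M_{ii}\ge e^{-G}$. Also
$4-\tr M\ge1-e^{-\ell_q}\ge c\ell_q$, because the eigenvalues of $Q$ are real,
nonpositive, and sum to $-1$. \QED
\vspace{.1in}

Let $\tilde Z_\tau$ be the symmetric $11$-linear form with
$\tilde Z_\tau(P,\dots,P)=Z_\tau(P)$. Divide the third part of the sites into
blocks of $11$. In each block, evaluate $\tilde Z_\tau$ on the indicator arrays
of the $11$ site patterns on $q$. The average $\hat Z_{q\tau}$ over blocks is an
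unbiased estimate of $Z_\tau(P)$. The {\em score} of $\tau$ is
\[
X_{q\tau}=\hat Z_{q\tau}/(\hat\ell_q+3\delta).
\]
From now on, expectations are conditional on the first two parts of the sites,
and we assume that the conclusions of Lemma 1 and Theorem 1 hold. Put
$\lambda=f/(f+\delta)$.

\stmt{Lemma 4} Each score is an average of at least $ck$ independent terms
bounded by $C/\delta$, and $\E X_{q\tau}^2\le C$. Its mean is zero if
$\tau\ne T|q$, and lies in $[c\lambda,C]$ if $\tau=T|q$. If the spans of $q$ and
$q'$ in $T$ have no vertex in common, then
\begin{equation}\label{eq:cov}
\E[X_{q\tau}X_{q'\tau'}]=(1+O(1/k))\,\E X_{q\tau}\,\E X_{q'\tau'} .
\end{equation}

\pf The denominator of the score lies in $[\ell_q+\delta,\ell_q+5\delta]$, and
$k\delta^2\ge1$. With Lemma 3, this gives every claim except \eqref{eq:cov}.

Let $u$ and $u'$ be the ends of the path that joins the two spans. Let $P^i$ be
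the distribution of the pattern on $q$ given state $i$ at $u$. Condition on the
states of one block at $u$ and $u'$. The block's terms for $q$ and $q'$ are then
independent, and the first has mean $\tilde Z_\tau(P^{i_1},\dots,P^{i_{11}})$.
Up to multinomial factors, these means are the coefficients of the homogeneous
polynomial
\[
\psi(\mu)=Z_\tau\Bigl(\sum_i\mu_iP^i\Bigr).
\]

For a probability vector $\mu$, the array $\sum_i\mu_iP^i$ comes from a Markov
model on $T|q$ rooted at $u$. If $\tau\ne T|q$, then $\psi=0$ by Lemma 3. If
$\tau=T|q$, suppressing all substitutions on the internal branch changes this
array by at most $\ell_q$ in total variation. The result is a distribution on
the star tree, where $Z_\tau$ vanishes. Thus $|\psi|\le C\ell_q$ on the simplex,
and by equivalence of norms its coefficients are $O(\ell_q)$.

In both cases the conditional mean is at most $C\,\E\hat Z_{q\tau}$ in absolute
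value. The same holds for $q'$. So the covariance within one block is
$O(\E\hat Z_{q\tau}\,\E\hat Z_{q'\tau'})$. Distinct blocks are independent, and
\eqref{eq:cov} follows. \QED

\subsubsection*{The test and the pooled estimator}

\stmt{Lemma 5} Let $S$ and $S'$ be contractions of binary trees $T$ and $T'$.
Suppose their degrees are at most $D$ and their splits are pairwise compatible.
From $S$ and $S'$ alone one can choose, in polynomial time, representatives
$Y_x$ for every node $x$ of $S$ and every node $x$ of $S'$ such that:
\begin{itemize}
\item for each $x$, there are $O(D^2\log n)$ nodes $y$ for which the spans of
$Y_x$ and $Y_y$ meet in $T$ or in $T'$;
\item $T|Y_x\ne T'|Y_x$ for at least $\RF(T,T')/(4D^2)$ nodes $x$.
\end{itemize}

\pf Pairwise compatible splits lie in a common tree \cite{Buneman}, so some
binary tree $R$ refines both $S$ and $S'$. Root $R$ at a leaf. At each internal
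vertex, call a child with the most descendant leaves heavy, and call the other
child light. The {\em descent} from an internal vertex goes to its heavy child
and then follows light children down to a leaf. The descent from a leaf is that
leaf. A descent has at most $1+\log_2n$ branches. Every vertex lies on its own
descent and on at most one other, whose start is found by moving up until a
heavy child is reached.

A node $x$ corresponds to a connected set $R_x$ of fewer than $D$ vertices of
$R$. For each vertex outside $R_x$ whose parent is in $R_x$, put the end of its
descent in $Y_x$. For the remaining arm, use the end of the descent from the
sibling of the top vertex of $R_x$, or the root if there is no sibling. The span
of $Y_x$ in $R$ is contained in the union of $R_x$, the parent of its top
vertex, and these descents. It has $O(D\log n)$ vertices. Each descent is used
by at most two nodes of $S$ and two of $S'$, so each vertex of $R$ lies in
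$O(1)$ of these spans.

If two spans meet in $T$, then they meet at some vertex $z$ of $S$. The
corresponding spans in $R$ then both meet the set of at most $D$ vertices that
are contracted to $z$. The same holds for $T'$ and $S'$. This proves the first
claim.

Call $x$ {\em discordant} if $T|Y_x\ne T'|Y_x$, and let $N_0$ be the number of
discordant nodes. Let $e$ be a split of $T$ that is missing from $T'$.

First suppose that $e$ is in $S$. It is not in $S'$, so it is a branch of $R$
contracted into some node $x$ of $S'$, and its sides are unions of arms at $x$.
If $x$ were not discordant, the restriction of $e$ to $Y_x$ would be a split of
$T'|Y_x$, and $(*)$ would put $e$ in $T'$. So $x$ is discordant, and there are
at most $DN_0$ splits of this kind.

Otherwise $e$ is contracted into a node $x$ of $S$. If all the branches of $S$
at $x$ are splits of $T'$, then some contraction of $T'$ has a node with the
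same arms, and the same argument shows that $x$ is discordant. If they are not,
then $x$ is an end of a split of the first kind. Hence
$\RF(T,T')\le DN_0+D(N_0+2DN_0)\le4D^2N_0$. \QED

\stmt{Theorem 2} Let $r\ge1$, let $L=\log(n/f)$, and let $K$ be as in
\eqref{eq:main}. If $k\ge CL^9K$, there is a polynomial-time $r$-combinability
test for $\cM(n,f)$.

\pf Apply Theorem 1 to both genes to obtain $S$ and $S'$. With probability at
least $0.99$ the conclusions of Lemma 1 and Theorem 1 hold for both, and we
assume this. Reject if $S$ and $S'$ have incompatible splits. This cannot happen
when $T=T'$. Otherwise take the sets $Y_x$ of Lemma 5, and list all quartets of
all these sets, with multiplicity, in $\mathcal Q$. Writing $X'$ for the scores
of the second gene, define
\[
\Gamma_q=\sum_{\tau\ne\tau'}X_{q\tau}X'_{q\tau'},\qquad
\Gamma=\sum_{q\in\mathcal Q}\Gamma_q .
\]
Reject if $\Gamma>\theta:=C_2\sqrt n\,L^{11/2}$, where $C_2$ is a large constant.

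The genes are independent, so Lemma 4 gives $\E\Gamma_q^2\le C$. It also gives
$\E\Gamma_q=0$ if $T|q=T'|q$, and $\E\Gamma_q\ge c\lambda^2$ otherwise. Suppose
$q$ and $q'$ have disjoint spans in both trees. Expanding the product and
applying \eqref{eq:cov} to each gene, we get
$\E[\Gamma_q\Gamma_{q'}]=(1+O(1/k))\E\Gamma_q\,\E\Gamma_{q'}$. There are at most
$2n$ nodes, each with at most $D^4$ quartets. By Lemma 5, the number of other
pairs $(q,q')$ is $O(nD^{10}\log n)=O(nL^{11})$. Therefore
\begin{equation}\label{eq:var}
\operatorname{Var}\Gamma\le CnL^{11}+C(\E\Gamma)^2/k .
\end{equation}

If $T=T'$, then $\E\Gamma=0$, and Chebyshev's inequality gives
$\Pr(\Gamma>\theta)\le0.01$.

Now let $\RF(T,T')\ge r$. If $f>4\delta$, then $S=T$ and $S'=T'$, and the first
step rejects. So suppose $f\le4\delta$. This forces $r>\sqrt n$, since otherwise
$k\ge CL^9/f^2$. It also gives $\lambda\ge f/(5\delta)$. Every discordant node
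has a quartet on which $T$ and $T'$ differ. By Lemma 5,
\[
\E\Gamma\ge\frac{cr\lambda^2}{D^2}\ge\frac{crf^2k}{L^3}\ge2\theta,
\]
where the last step uses $k\ge CL^9\sqrt n/(rf^2)$. By \eqref{eq:var} and
Chebyshev's inequality, $\Pr(\Gamma\le\theta)\le0.02$. \QED

\stmt{Theorem 3} Consider $p$ genes with arbitrary models in $\cM(n,f)$ and
topologies $T_1,\dots,T_p$. Let $1\le b\le\min\{\sqrt n/3,1/f\}$ and
$L=\log(np/f)$, and suppose that $k\ge CL^{10}/(bf^2)$. Call a gene
{\em frequent} if at least $b$ of the genes have its topology. There is a
polynomial-time method that outputs pools $\mathcal P_i$ and binary trees
$\hat T_i$ such that, with probability at least $0.9$:
\begin{itemize}
\item[(a)] $\RF(T_i,\hat T_i)\le b^{3/2}\sqrt n$ for every frequent gene $i$;
\item[(b)] if any two distinct topologies among the $T_i$ differ in at least
$b\sqrt n$ branches, then $\mathcal P_i=\{j:T_j=T_i\}$ for all $i$, and
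$\hat T_i=T_i$ for every frequent gene $i$.
\end{itemize}

\pf Put $r=b\sqrt n$, so that $K\le2/(bf^2)$. Use half of the sites to run the
test of Theorem 2 on every pair of genes, repeating it on order $L$ disjoint
sets of sites and taking the majority. Let $\mathcal P_i$ consist of $i$ and the
genes accepted with it. With probability at least $0.99$, each $\mathcal P_i$
contains every $j$ with $T_j=T_i$ and no $j$ with $\RF(T_i,T_j)\ge r$.

Divide the other half of the sites into three parts as before, and compute a
coarse tree $S_i$ and scores $X^i_{q\tau}$ for every gene. With probability at
least $0.99$, Lemma 1 and Theorem 1 succeed for all genes. If $f>4\delta$, then
$S_i=T_i$ and we are done. So assume that $\lambda\ge f/(5\delta)$.

For each node $x$ of $S_i$, choose any representatives $Y_x$. Resolve each
quartet $q\subseteq Y_x$ by the $\tau$ that maximizes the average of
$X^j_{q\tau}$ over $j\in\mathcal P_i$. If these resolutions are the quartets of
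a binary tree on $Y_x$, use that tree to refine $x$. Otherwise refine $x$
arbitrarily. This defines $\hat T_i$.

Fix a frequent gene $i$. Let $\phi_x$ be the fraction of $j\in\mathcal P_i$ with
$T_j|Y_x\ne T_i|Y_x$. By $(*)$, such a $T_j$ lacks a branch of $T_i$ that is
contracted into $x$. Hence $\sum_x\phi_x\le r$.

By Lemma 4, the averaged score has mean at least $c\lambda(1-\phi_x)$ for the
resolution $T_i|q$, and at most $C\phi_x$ for the other two. If
$\phi_x\le c_2\lambda$ for a small constant $c_2$, the difference of the means
is at least $c\lambda$. By Hoeffding's inequality, $q$ is then resolved wrongly
with probability at most
\[
C\exp(-cbk\delta^2\lambda^2)\le C\exp(-cbkf^2).
\]
A union bound over at most $pn^4$ pairs $(i,q)$ shows that, with probability at
least $0.99$, all such nodes of all frequent genes are refined correctly.

There are at most $r/(c_2\lambda)$ other nodes, and each accounts for fewer than
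$D$ missing branches. Since $\delta/f=O(\sqrt{L/(kf^2)})$ and $D=O(L)$, the
total is at most $r\sqrt b$. This proves (a). Under the hypothesis of (b), the
pools are the classes of equal topology, so every $\phi_x$ is zero. \QED
\vspace{.1in}

In case (b), the incompatibility graph is complete multipartite and the pools
are its parts. If in addition every gene is frequent, then the trees $\hat T_i$
are the bin trees repeated according to bin size, as in \cite{Bayzid}, and they
are exactly the true gene trees.

\subsubsection*{Lower bounds}

We return to lengths in substitutions per site, and use the Jukes--Cantor model.
Put $N=\lfloor n/4\rfloor$. The {\em backbone} is a rooted binary tree with
$N+(n-4N)$ tips, depth at most $\lceil\log_2n\rceil$, and all branches of length
$f$. Below each of $N$ tips we attach a {\em gadget}. It has two branches of
length $f$, each leading to a pair of sibling leaves with pendant length $g/4$.
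Below each other tip we attach one leaf at distance $g/4$. For small $c_0$,
suppressing the vertices of degree two gives a model in $\cM(n,f)$.

The four taxa of a gadget can be paired in three ways, called its {\em types}.
Two trees whose types differ at $j$ gadgets have $\RF=2j$. Note that
$2N\ge n/3$.

Identify the nucleotides with $\mathbb Z_2^2$. At each site, record the
differences between the four leaves of a gadget and its root. These records are
independent across gadgets. The rest of the process is independent of them and
does not depend on the types. It therefore suffices to prove lower bounds for
methods that see the records. Let $p_\tau$ be the distribution of the record at
one site for type $\tau$. Its entries are at least $c$, and
$|p_\tau-p_{\tau'}|\le Cf$ entrywise. For $P_\tau=p_\tau^{\otimes k}$ and
$kf^2\le1$, this gives
\begin{equation}\label{eq:chi}
\chi^2(P_{\tau'}\,\|\,P_\tau)\le(1+Cf^2)^k-1\le\zeta:=Ckf^2 .
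\end{equation}

\stmt{Theorem 4} For $1\le r\le n/3$,
\[
k^*(n,f,r)\ge\frac{c}{f^2}\min\Bigl\{1,\frac{\sqrt n}r\Bigr\}
\qquad\text{and}\qquad
k^*(n,f,r)\ge\frac{c}{f\log^2n}.
\]

\pf {\em First bound.} We use the standard mixture method \cite{Ingster}. Under
the null hypothesis, each gadget independently receives one uniformly random
type, shared by the two genes. Under the alternative it does the same with
probability $1-t$, and receives a uniformly random pair of different types with
probability $t=\min\{1,10r/N\}$.

Under the alternative, $\RF\ge r$ with probability at least $8/9$. This is
immediate if $t=1$. Otherwise it follows from Chebyshev's inequality, since the
number of differing gadgets is binomial with mean $10r$. So a valid test forces
the two mixtures to have total variation distance at least $0.7$.

For one gadget, the two mixtures are $\mu_0$ and $\mu_1=(1-t)\mu_0+t\mu_{\ne}$,
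where
\[
\mu_0=\tfrac13\sum_\tau P_\tau\otimes P_\tau,\qquad
\mu_{\ne}=\tfrac16\sum_{\tau\ne\tau'}P_\tau\otimes P_{\tau'} .
\]
Their difference is of second order:
\[
\mu_0-\mu_{\ne}=\tfrac16\sum_{\tau<\tau'}
(P_\tau-P_{\tau'})\otimes(P_\tau-P_{\tau'}).
\]
Since $\mu_0\ge\frac13P_\tau\otimes P_\tau$ for each $\tau$, the triangle
inequality and \eqref{eq:chi} give $\chi^2(\mu_1\|\mu_0)\le t^2\zeta^2$. For all
$N$ gadgets together, the divergence is at most
\[
\exp(Nt^2\zeta^2)-1\le\exp(Cr^2k^2f^4/n)-1 .
\]
If $kf^2\le c\min\{1,\sqrt n/r\}$, this is too small to allow a total variation
distance of $0.7$.

{\em Second bound.} Now the positions of the taxa are hidden as well, and we
work with the alignments themselves. Assign the taxa to the $n$ leaf positions
by one uniformly random bijection, used for both genes. In the first gene all
gadgets have type 1. In the second gene they all have type 1 under the null
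hypothesis, and type 2 under the alternative. The {\em row} of a taxon consists
of its $2k$ nucleotides in the two genes. We show that under either hypothesis
the rows are close to conditionally independent draws from the same
distribution. Approximations of this kind are studied in \cite{HNW}; here a
direct entropy bound suffices.

Let $\mathcal B$ denote the backbone sequences of both genes. Its distribution
is the same under the two hypotheses. For a position $a$, let $\nu_a$ be the
distribution of its row given the sequences at all non-leaf vertices. Let
$\nu_0$ be what $\nu_a$ would be if the sequences at the top of its pendant
branch were the root sequences. Put
\[
\nu^*=\frac1n\sum_a\E[\nu_a\mid\mathcal B].
\]
The term $\E[\nu_a\mid\mathcal B]$ does not depend on the types. So $\nu^*$ is
the same function of $\mathcal B$ under both hypotheses.

Write $\|\mu\|^2=\sum\mu^2/\nu_0$, and assume $kf\log n\le1$. Let $j_a$ count
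the substitutions, in both genes, between the root and the top of the pendant
branch of $a$. It is Poisson with mean $O(kf\log n)$. Pendant transition
probabilities are at least $c$, so $\|\nu_a-\nu_0\|^2\le C^{j_a}-1$. Hence
\[
\E\|\nu_a-\nu_0\|^2\le\gamma:=Ckf\log n .
\]
Let $\Omega$ be the event that $n^{-1}\sum_a\Pr(j_a>0\mid\mathcal B)\le1/2$.
Markov's inequality gives $\Pr(\Omega^c)=O(kf\log n)$, and on $\Omega$ we have
$\nu^*\ge\nu_0/2$.

Let $I_j$ be a uniformly random set of $j$ positions. Let $\nu_{I_j}$ be the
average of $\nu_a$ over $I_j$, and let $\bar\nu$ be the average over all
positions. Then
\begin{equation}\label{eq:sample}
\E\|\nu_{I_j}-\nu^*\|^2
=\E\|\nu_{I_j}-\bar\nu\|^2+\E\|\bar\nu-\nu^*\|^2
\le\frac\gamma j+\frac{4\gamma}n .
\end{equation}
The first term is the variance of a sample mean without replacement. The bound
on the second uses that, given $\mathcal B$, the $\nu_a$ fall into independent
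groups of size at most four.

Apply the chain rule for Kullback--Leibler divergence to the rows, given
$\mathcal B$. By convexity, the term for taxon $i$ can only increase if we also
condition on the non-leaf sequences and on the positions of taxa $1,\dots,i-1$.
Row $i$ then has distribution $\nu_{I_j}$, where $I_j$ is the set of $j=n-i+1$
unused positions. On $\Omega$ we have
$\mathrm{KL}(\nu_{I_j}\|\nu^*)\le\chi^2(\nu_{I_j}\|\nu^*)
\le2\|\nu_{I_j}-\nu^*\|^2$. By \eqref{eq:sample},
\[
\E\Bigl[\mathbf 1_\Omega\,\mathrm{KL}\bigl(\text{law of the rows given }
\mathcal B\,\big\|\,(\nu^*)^{\otimes n}\bigr)\Bigr]
\le2\sum_{j=1}^n\Bigl(\frac\gamma j+\frac{4\gamma}n\Bigr)=O(kf\log^2n).
\]
By Pinsker's inequality, under either hypothesis the data are within total
variation distance $O(\sqrt{kf}\log n)$ of the same distribution
$\E(\nu^*)^{\otimes n}$. No valid test exists if $kf\log^2n\le c$. \QED

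\stmt{Theorem 5}
\begin{itemize}
\item[(a)] Suppose a method estimates a tree from $b$ genes known to have the
same model, and $k\le c/(bf^2)$. Then for some model in $\cM(n,f)$, the expected
number of missing branches is at least $(n-3)/4$.
\item[(b)] Suppose a method maps one alignment to a set of splits, and for every
model in $\cM(n,f)$ all these splits are true with probability at least $0.9$.
If $k\le c/(f^2\log n)$, there are two models in $\cM(n,f)$ with $\RF\ge n/3$ on
which the two outputs conflict with probability less than $1/2$.
\end{itemize}

\pf Give the gadgets independent, uniformly random types.

For (a), apply \eqref{eq:chi} with $bk$ sites. No rule guesses the type of a
gadget with probability greater than $1/2$. Sibling pairs belonging to different
types of one gadget are incompatible, so an estimated tree contains sibling
pairs of at most one type. It therefore misses both true pairs with probability
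at least $1/2$. The expected number of missing branches is at least
$N\ge(n-3)/4$.

For (b), obtain the types of the second gene by cyclically shifting those of the
first, so that $\RF=2N$. The log-likelihood ratio of two types at one gadget is
a sum of $k$ independent terms, each bounded by $Cf$ and with mean $O(f^2)$. By
Hoeffding's inequality and a union bound, with probability at least $0.99$ all
these likelihood ratios for the first gene lie in $[1/2,2]$. In that case every
type of every gadget has posterior probability at most $1/2$, given the records
of the first gene.

Let $\mathcal E$ be the event that the first output contains a split cutting off
two taxa of one gadget. That output contains a false split with probability at
least $(\Pr(\mathcal E)-0.01)/2$. Hence $\Pr(\mathcal E)\le0.21$. If
$\mathcal E$ fails and neither output contains a false split, then all reported
splits belong to the second tree, and there is no conflict. So a conflict has
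probability at most $0.41$ on average over the types, and hence for some choice
of them. \QED

\end{document}
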